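# How Many Extra Features Does Agnostic Sparse Regression Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that competes with the best $k$-sparse linear predictor may itself be limited to $s$ nonzero coefficients. Without assumptions on the model or on the covariance of the features, the two extremes are understood. For $s=k$ the excess risk decays as $n^{-1/2}$, while for $s=2k$ aggregation gives $n^{-1}$. To our knowledge, nothing between these two rates was known for $k<s<2k$.

We determine the trade-off. For bounded data, comparators in the unit $\ell_1$ ball, and dimension $d$ at least a fixed power of $2k$, the minimax excess risk is, up to absolute constants,
$$
\min\left\{1,\ \sqrt{\frac{\log d}{n}},\ \ \frac{k\log d}{n}+\frac{2k-s}{(k(s-k))^{1/3}}\Big(\frac{\log d}{n}\Big)^{2/3}\right\},\qquad k\le s\le 2k .
$$
For fixed $k\ge2$, one extra feature therefore improves the exponent from $1/2$ to $2/3$, and the exponent then stays at $2/3$ until $s=2k$. Two sparse least-squares fits attain the bound, with no tuning parameter. The lower bound builds the features from an error-correcting code. The three exponents cannot be improved by nonlinear predictors that read their features adaptively.

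## 1 Introduction

Sparse predictors are often wanted because each feature has a cost at deployment. A clinical study may record thousands of measurements, while the resulting score can use only a handful. There is usually no reason to believe that the outcome is a sparse linear function of the measurements, or that the measurements are weakly correlated. A natural goal is then to predict as well as the best $k$-sparse linear rule, whatever the distribution.

If the learner must return a $k$-sparse rule, its excess risk is of order $n^{-1/2}$, because the class is not convex [5, 6]. Aggregation achieves $k\log d/n$ [2, 3, 4], but it averages several rules and so uses more features. For $k=1$, Gaïffas and Lecué [8] determined how many an optimal aggregate needs: two are necessary and sufficient. Two-term aggregation over supports likewise shows that $2k$ features suffice for general $k$.

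For $k\ge2$ this leaves a range of budgets with no counterpart in model selection. A learner with $k<s<2k$ features cannot average two rules with disjoint supports. For these budgets and large $n$, the best upper bound we know of is the slow rate, and the best lower bound is the fast rate. *How small can the excess risk be with $s$ features, and are $2k$ needed for the optimal rate?*

Our results answer both questions.

- **Upper bound.** Fit the best $k$-sparse rule, average its fitted values with the labels, and fit the best $s$-sparse rule to these averages. This attains the rate in the abstract, with high probability and in every dimension (Theorem 3.1).
- **Lower bounds.** In polynomially large dimension, no $s$-sparse estimator does better, jointly in $n,k,s,d$ (Theorem 3.3). For every $d\ge 2k$, the dependence on $n$ is also optimal among all predictors that read $s$ features (Theorem 3.4).

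For fixed $k$ and $d\ge 2k$, the rates are as follows.

| Features used | $s=k$ | $k<s<2k$ | $s\ge 2k$ |
|---|---|---|---|
| Earlier bounds | $\Theta(n^{-1/2})$ | $\Omega(n^{-1})$ and $O(n^{-1/2})$ | $\Theta(n^{-1})$ |
| Minimax rate | $\Theta(n^{-1/2})$ | $\Theta(n^{-2/3})$ | $\Theta(n^{-1})$ |

### 1.1 Related work

**Sparse aggregation.** Tsybakov [1] introduced optimal rates of aggregation. Competing with sparse convex combinations was studied by Lounici [2] and by Rigollet and Tsybakov [3]. Rakhlin, Sridharan and Tsybakov [4, Theorem 4] obtained the optimal rate under random design. These results do not constrain the output. Audibert's star estimator [7], hyper-sparse aggregation [8] and greedy Q-aggregation [9] attain the optimal model selection rate with two dictionary elements. Our procedure shares the two-stage form of the star estimator. As in Liang, Rakhlin and Sridharan [10], its analysis sets a negative quadratic term against the empirical process.

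**Relaxed sparsity.** Maurey's argument [11] and greedy methods [12] reduce a vector in the $\ell_1$ ball to $s$ terms at a cost $O(1/s)$ in risk, which does not vanish with $n$. Extra features also make optimization tractable under restricted eigenvalue conditions [13], though not in general [14]. Our question is statistical, and we assume no conditioning.

**Limited observation.** Online sparse regression [15, 16, 17] and prediction with limited advice [18] restrict what the learner sees during training. Here all training features are visible and only the predictor is restricted.

## 2 Setting

We observe $n$ independent copies of $(X,Y)\in[-1,1]^d\times[-1,1]$, drawn from an arbitrary distribution $P$. The coordinates of $X$ may be the outputs of any bounded dictionary of predictors. Let $R(w)=\mathbb E(\langle w,X\rangle-Y)^2$, let $\hat R$ be its empirical version, and let $\|w\|_n^2=\frac1n\sum_i\langle w,X_i\rangle^2$. Define
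$$
B_k=\{w\in\mathbb R^d:\|w\|_0\le k,\ \|w\|_1\le1\},\qquad w^\star\in\arg\min_{B_k}R,\qquad \mathcal E(w)=R(w)-R(w^\star).
$$
The minimax excess risk is
$$
\mathcal M_n(k,s,d)=\inf_{\tilde w}\ \sup_P\ \mathbb E\,\mathcal E(\tilde w).
$$
The infimum is over possibly randomized estimators with $\|\tilde w\|_0\le s$. Their coefficients may have any sign and size.

We assume $1\le k\le s\le 2k\le d$ and write
$$
r=s-k,\qquad q=2k-s,\qquad \omega=\frac1r-\frac1k=\frac{q}{kr}.
$$
Thus $r$ counts the extra features and $q$ the shortfall from $2k$. We use the convention $1/0=\infty$. The rate function is
$$
\psi(a)=\min\Big\{1,\ \sqrt a,\ \ ka+q\,(kr)^{-1/3}a^{2/3}\Big\}.
$$
The symbols $C,c_0,\lesssim,\asymp$ involve only positive absolute constants, and $C,c_0$ may change from line to line.

## 3 Main results

### 3.1 Two-step procedure

> **Algorithm 1 (fit and refit).** Input: the sample and the integers $k,s$.
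>
> **Step 1.** Compute $\hat w\in\arg\min_{w\in B_k}\hat R(w)$.
>
> **Step 2.** Return $\tilde w\in\arg\min_{w\in B_s}\Phi(w)$, where $\Phi(w)=\hat R(w)+\|w-\hat w\|_n^2$.

Step 2 is least squares over $B_s$ with the labels $(Y_i+\langle\hat w,X_i\rangle)/2$.

Step 1 errs when a rival far from $\hat w$ has nearly the same empirical risk. A short move toward such a rival lowers the risk. With only $r$ spare features the move must be approximated. For a move of length $\varepsilon$, however, the approximation costs order $\varepsilon^2$, while the gain is of order $\varepsilon$.

### 3.2 Excess risk guarantees

#### 3.2.1 Upper bound

For $\alpha\in(0,1)$, put $A_j=(j\log d+\log(2/\alpha))/n$.

**Theorem 3.1.** *For every $P$, with probability at least $1-\alpha$, the output of Algorithm 1 satisfies*
$$
\mathcal E(\tilde w)\le C\min\Big\{\sqrt{A_1},\ \ A_k+\omega^{1/3}A_q^{2/3}\Big\}.
$$
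*In particular, $\mathbb E\,\mathcal E(\tilde w)\le C\,\psi(\log d/n)$.*

The proof is in Appendix A.1. The term $A_k$ is the rate of unrestricted aggregation, and the last term is the price of the budget. That price involves $A_q$ rather than $A_k$ because two supports sharing $q$ features can be averaged exactly. Only the choice among at most $d^q$ groups of supports needs an approximate move.

#### 3.2.2 Consequences

For $s=k+1$, the expected excess risk is $O((k\log d/n)^{2/3})$.

An infinite dictionary can be replaced by a $1/n$-net in the supremum norm, at a cost of $4/n$. For example, consider ReLU units whose weights and inputs lie in the unit ball of $\mathbb R^p$, with output weights in the unit $\ell_1$ ball. A network of width $k+1$ can then be trained to excess risk $O((kp\log(3n)/n)^{2/3})$ over the best network of width $k$.

#### 3.2.3 Comparison with best-subset selection

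The exponent $2/3$ is already achieved by ordinary best-subset selection with a slightly enlarged subset size.

**Proposition 3.2.** *If $s>k$ and $\bar w$ minimizes $\hat R$ over $B_s$, then with probability at least $1-\alpha$,*
$$
\mathcal E(\bar w)\le C\min\big\{\sqrt{A_1},\ A_k+r^{-1/3}A_k^{2/3}\big\}.
$$

The proof is in Appendix A.1. This matches Theorem 3.1 for, say, $s\le1.99k$. Unlike Theorem 3.1, it does not approach the fast rate as $s$ approaches $2k$.

### 3.3 Lower bounds

An $s$-sparse rule can have lower risk than every $k$-sparse rule. A lower bound must therefore show both that the best support is hard to identify and that the extra features cannot make up for the mistake.

**Theorem 3.3 (Sparse linear predictors).** *Let $D=\lfloor\log_2(d/k)\rfloor$. There is an absolute constant $C_0\ge1$ for which the following hold.*

*(a) $\mathcal M_n(k,s,d)\ge c_0\min\{1,\sqrt{D/n},kD/n\}$, even without a sparsity constraint on the estimator.*

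*(b) If $q\ge1$, $d\ge k(2k/q)^{C_0}$ and $n\ge k^2D$, then*
$$
\mathcal M_n(k,s,d)\ge c_0\,\frac qk\,\min\Big\{\sqrt{D/n},\ r^{-1/3}(kD/n)^{2/3}\Big\}.
$$

Part (a) is the classical aggregation bound [1, 2], and part (b) is new. Both are proved in Appendix A.2.

The next bound drops linearity. An *$s$-query predictor* is a measurable function of $x$ computed by reading at most $s$ coordinates, each chosen using the values already read. Its risk and excess risk are defined as before.

**Theorem 3.4 (Arbitrary predictors).** *Let $s<2k\le d$ and $n\ge1$. Every learner that returns an $s$-query predictor has, for some $P$, expected excess risk at least $c_0k^{-5}n^{-2/3}$. If $s=k$, the bound improves to $c_0k^{-2}n^{-1/2}$.*

The proof is in Appendix A.3. Combining Theorems 3.1 and 3.3 gives the main conclusion.

**Corollary 3.5 (Minimax rate).** *If $d\ge(2k)^{C_0+1}$, then for all $n\ge1$ and $k\le s\le2k$,*
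$$
\mathcal M_n(k,s,d)\asymp\psi(\log d/n).
$$

*Proof.* Only the lower bound remains. Here $D\asymp\log d$. Put $a=D/n$ and $b=r^{-1/3}(ka)^{2/3}$. If $q=0$ or $k^2a>1$, part (a) suffices.

Otherwise, use $\psi(a)\le ka+\min\{\sqrt a,(q/k)b\}$. Part (a) covers $ka$. Part (b) covers the minimum, because either $q/k\ge1/2$, or $r>k/2$ and hence $b\le2\sqrt a$. ∎

For $n\ge k^2\log d$, the corollary shows that the unrestricted rate $k\log d/n$ is attainable up to a constant factor exactly when
$$
2k-s\lesssim k\,(k^2\log d/n)^{1/3}.
$$
Once $n\gg k^5\log d$, an optimal aggregate needs all $2k$ coefficients.

## 4 Benefits of extra features

### 4.1 A four-feature example

The following informal calculation explains the exponent. Appendix A.3 makes it rigorous.

Take $k=2$ and $s=3$. Let $z_1,z_2$ be independent signs, let $U_1,U_2$ be independent noise variables of constant size, and let
$$
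X\propto(U_1,\ \rho z_1-U_1,\ U_2,\ \rho z_2-U_2).
$$
Suppose the regression function is close to a multiple of $\rho(z_1+z_2)$. Each pair of features recovers one signal exactly. With $n$ samples, the two pairs can differ in risk by order $\rho/\sqrt n$ without the learner knowing which is better.

A third feature has correlation of order $\rho$ with the missing signal, whose variance is of order $\rho^2$. It therefore lowers the risk by order $\rho^4$. The net loss $\rho/\sqrt n-\rho^4$ is largest at $\rho\asymp n^{-1/6}$, where it is of order $n^{-2/3}$.

### 4.2 Sequential prediction

The same effect occurs without a distribution. In each of $n$ rounds, a learner chooses $w_t\in B_s$, then sees $(x_t,y_t)$ in full and pays the squared loss. Regret is measured against $B_k$, on an arbitrary fixed sequence.

**Corollary 4.1.** *Let $s>k$ and $\Lambda=k\log(3dn)$. There is a randomized learner with expected regret $O(\Lambda+\Lambda^{2/3}(\omega n)^{1/3})$. If $s<2k$, every learner has worst-case expected regret at least $c_0k^{-5}n^{1/3}$.*

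The proof is in Appendix A.4.

## 5 Outlook

We have determined the price of output sparsity in agnostic sparse regression, subject to three limitations. The constant $C_0$ from our proof is very large, and for smaller $d$ the sharp dependence on $k$ remains open. For nonlinear predictors we determine only the exponent of $n$. Finally, Algorithm 1 searches over supports, and we make no claim of computational efficiency.

## Appendix A. Deferred proofs

### A.1 Proofs of the upper bounds

#### A.1.1 Auxiliary lemmas

The first lemma is a form of Maurey's argument that uses pivotal sampling [19].

**Lemma A.1 (Thinning).** *Let $w\in B_m$ and $1\le r\le m$. There is a random $w'\in B_r$ with $\mathbb Ew'=w$ and*
$$
\mathbb E\langle w'-w,x\rangle^2\le4(1/r-1/m)\qquad\text{for all }x\in[-1,1]^d.
$$

*Proof.* Suppose the current vector has $j>r$ nonzero entries. Its two smallest nonzero magnitudes $a,b$ satisfy $a+b\le2/j$. Keep the first of these entries with probability $a/(a+b)$, and the second otherwise. Give the kept entry magnitude $a+b$ and its original sign, and set the other to zero.

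This step preserves the conditional mean and the $\ell_1$ norm. The conditional variance of the inner product with $x$ is at most $4ab\le4/j^2$. Repeat until at most $r$ entries remain. Martingale variances add, and $\sum_{j=r+1}^mj^{-2}\le1/r-1/m$. ∎

The second lemma is a standard localization bound. Write $Z=R-\hat R$.

**Lemma A.2.** *Fix a point $v$ and a set $W$ in the unit $\ell_1$ ball, with $W-v$ contained in a subspace of dimension $m\ge1$. For $\lambda\in(0,1]$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$
Z(w)-Z(v)\le\lambda\|w-v\|_n^2+\frac{C(m+t)}{\lambda n}\qquad\text{for all }w\in W.
$$

*Proof.* Put $h=\langle w-v,\cdot\rangle$ and let $\|h\|$ be its $L^2(P)$ norm. Let $\varphi_1$ be the loss of $w$ minus the loss of $v$, and let $\varphi_2=h^2$. Both are bounded by $4$, are $4$-Lipschitz in the value of $h$, and vanish when $h=0$.

Symmetrization, contraction and Cauchy–Schwarz in an orthonormal basis give
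$$
\mathbb E\sup_{\|h\|\le\rho}|(P-P_n)\varphi_i|\le C\rho\sqrt{m/n}.
$$
We use Talagrand's inequality (see [20]). For functions bounded by $4$ with variance at most $\sigma^2$, it bounds such a supremum by twice its mean plus $C(\sigma\sqrt{u/n}+u/n)$, with probability at least $1-e^{-u}$. Here $\sigma\le4\rho$.

Apply this for $i=1,2$ and every $j\ge0$, with
$$
\rho_j^2=4^j\,\frac{C'(m+t)}{\lambda^2n},\qquad u_j=4^j(t+2).
$$
The total failure probability is at most $e^{-t}$. For a large absolute $C'$, the $j$th supremum is at most $\lambda\rho_j^2/8$. Taking the least $j$ with $\|h\|\le\rho_j$ yields
$$
|(P-P_n)\varphi_i|\le\lambda\big(\|h\|^2/2+\rho_0^2/8\big).
$$
For $i=2$ this gives $\|h\|^2\le2\|w-v\|_n^2+\rho_0^2/4$. Substituting into the case $i=1$ proves the lemma. ∎

#### A.1.2 Proof of Theorem 3.1

**Step 1: The slow bound.** We have $\hat R(\tilde w)\le\Phi(\tilde w)\le\Phi(\hat w)\le\hat R(w^\star)$. Hence $\mathcal E(\tilde w)\le2\sup_{\|w\|_1\le1}|Z(w)|$. By symmetrization, contraction, the maximal inequality over the $2d$ vertices and bounded differences, this is at most $C\sqrt{A_1}$ with probability at least $1-\alpha/3$. This settles the case $r=0$, so assume $r\ge1$.

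**Step 2: Grouping supports.** For each $J\subseteq[d]$ of size $q$, let
$$
G_J=\{w:\|w\|_1\le1,\ |\operatorname{supp}w\cup J|\le k\},\qquad w_J\in\arg\min_{G_J}R.
$$
These sets cover $B_k$. Two members of $G_J$ have joint support of size at most $q+2(k-q)=s$, so the segment between them lies in $B_s$.

Fix a deterministic $\varepsilon\in(0,1/4]$. With probability at least $1-2\alpha/3$, for all $J$ and all $w\in B_s$,
$$
Z(w)-Z(w_J)\le\tfrac1{64}\|w-w_J\|_n^2+CA_k,\tag{1}
$$
$$
Z(w_J)-Z(w^\star)\le\tfrac{\varepsilon}{32}\|w_J-w^\star\|_n^2+CA_q/\varepsilon.\tag{2}
$$
For (1), apply Lemma A.2 with $m\le3k$ to each of the at most $d^{q+s}=d^{2k}$ choices of $J$ and a support of size $s$. For (2), apply it with $m=1$ to each of the at most $d^q$ singletons $\{w_J\}$.

**Step 3: Two competitors for the refit.** Choose $J$ with $\hat w\in G_J$, and set
$$
\Delta_1=\|\tilde w-\hat w\|_n^2,\qquad\Delta_2=\|w_J-\hat w\|_n^2,\qquad\Delta_3=\|w^\star-\hat w\|_n^2.
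$$
Expanding the squares gives, for every $v$ and $t$,
$$
\Phi\big((1-t)\hat w+tv\big)=(1-t)\hat R(\hat w)+t\hat R(v)-t(1-2t)\|v-\hat w\|_n^2.\tag{3}
$$
Since $R(w_J)\le R(\hat w)$, inequality (1) gives $\hat R(w_J)\le\hat R(\hat w)+\Delta_2/64+CA_k$. The point in (3) with $v=w_J$ and $t=1/4$ belongs to $B_s$. Using $\hat R(\hat w)\le\hat R(w^\star)$, we get
$$
\Phi(\tilde w)\le\hat R(w^\star)-\Delta_2/10+CA_k.\tag{4}
$$

Next, thin $w^\star$ to $w'\in B_r$ by Lemma A.1. The random point $(1-\varepsilon)\hat w+\varepsilon w'$ belongs to $B_s$. Its expected value of $\Phi$ exceeds $\Phi$ at its mean by $2\varepsilon^2\mathbb E\|w'-w^\star\|_n^2\le8\varepsilon^2\omega$. By (3),
$$
\Phi(\tilde w)\le\hat R(w^\star)-\varepsilon\Delta_3/2+8\varepsilon^2\omega.\tag{5}
$$

**Step 4: Combining the bounds.** Averaging (4) and (5) gives
$$
\hat R(\tilde w)-\hat R(w^\star)\le-\Delta_1-\frac{\Delta_2}{20}-\frac{\varepsilon\Delta_3}4+4\varepsilon^2\omega+CA_k.
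$$
By (1), (2) and the triangle inequality,
$$
Z(\tilde w)-Z(w^\star)\le\frac{\Delta_1+\Delta_2}{32}+\frac{\varepsilon(\Delta_2+\Delta_3)}{16}+CA_k+\frac{CA_q}\varepsilon.
$$
Add the two displays. Since $1/32+1/64<1/20$, every $\Delta_i$ has a negative coefficient. Therefore
$$
\mathcal E(\tilde w)\le C\big(A_k+A_q/\varepsilon+\varepsilon^2\omega\big).
$$
Take $\varepsilon=\min\{1/4,(A_q/\omega)^{1/3}\}$ and use $A_q\le A_k$. This proves the high-probability bound.

Finally, $\mathcal E(\tilde w)\le4$ always. Setting $\alpha=2e^{-t}$ thus gives $\mathcal E(\tilde w)\le C(1+t)\psi(\log d/n)$ with probability at least $1-2e^{-t}$. Integrating over $t$ gives the bound in expectation. ∎

#### A.1.3 Proof of Proposition 3.2

The slow bound follows as in Step 1. For the other bound, fix $\varepsilon\in(0,1/2]$, thin $\bar w$ to $w'\in B_r$, and compare $\bar w$ with $(1-\varepsilon)w^\star+\varepsilon w'\in B_s$. This gives
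$$
\hat R(\bar w)\le(1-\varepsilon)\hat R(w^\star)+\varepsilon\hat R(\bar w)-\varepsilon(1-\varepsilon)\|\bar w-w^\star\|_n^2+4\varepsilon^2/r.
$$
Hence $\hat R(\bar w)-\hat R(w^\star)\le-\varepsilon\|\bar w-w^\star\|_n^2+8\varepsilon^2/r$. Lemma A.2 with $\lambda=\varepsilon$ and a union bound over supports give $\mathcal E(\bar w)\le C(A_k/\varepsilon+\varepsilon^2/r)$. Take $\varepsilon=\min\{1/2,(rA_k)^{1/3}\}$. ∎

### A.2 Proof of Theorem 3.3

For part (b) we need $e^{\Omega(qD)}$ candidate supports whose predictions are close, yet which cannot be usefully mixed within the budget. We index them by the words of a code. Any partial mixture will violate the checks of the code, and each violation will add noise to the prediction.

#### A.2.1 Auxiliary lemmas

Two distributions on $\{\pm1\}$ with means $\eta$ and $\eta_0$ satisfy
$$
\mathrm{KL}\le\chi^2=(\eta-\eta_0)^2/(1-\eta_0^2).\tag{6}
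$$

**Lemma A.3 (Fano).** *Let $c$ be uniform on $\mathcal C\subseteq\{\pm1\}^N$, where $|\mathcal C|\ge2^{N/2}$. Suppose $n\,\mathrm{KL}(P_c\|P_0)\le N/8$ for some $P_0$ and all $c$. Then any estimator $\hat c$ based on $n$ draws from $P_c$ gets at least $N/20$ bits wrong in expectation.*

*Proof.* The mutual information between $c$ and $\hat c$ is at most $N/8$ nats. The entropy of $c$ given $\hat c$ therefore exceeds $0.31N$ bits. It is also at most $Nh_2(p)$, where $p$ is the average bit error probability and $h_2$ is binary entropy. Since $h_2(1/20)<0.29$, we have $p\ge1/20$. ∎

Set $\beta=2^{-30}$ and $C_0=16/\beta$. Let $\mathrm{e}(z)$ be the distance from $z$ to the nearest odd integer. This function is even, $1$-Lipschitz and bounded by $1$.

The next lemma uses an expander code [21]. Its proof applies the edge-counting argument of [22] modulo $2$.

**Lemma A.4 (Code).** *For each $N$ there are a matrix $H$ with $N$ columns and a vector $h$ with the following properties.*

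1. *The entries of $H$ are nonnegative integers. Its column sums are at most $8$, and its row sums lie in $[1,512]$.*
2. *The code $\mathcal C=\{c\in\{\pm1\}^N:Hc=h\}$ has at least $2^{N/2}$ words.*
3. *For all $b\in\mathbb R^N$ and $T\subseteq[N]$ with $|T|\le\beta N$,*
$$
\sum_{v\in T}\mathrm e(b_v)\le\sqrt{|T|}\,\Big(\|Hb-h\|_2+64\Big(\sum_{v\notin T}\mathrm e(b_v)^2\Big)^{1/2}\Big).
$$

*Proof.* If $\beta N<1$, take a matrix with no rows. Otherwise, let each column send $8$ independent uniform edges to $\lceil N/64\rceil$ rows. List the edges of a fixed set of $t$ columns, and call an edge a *repeat* if an earlier edge has the same row. Given the earlier edges, each is a repeat with probability at most $512t/N$.

For $t\le\beta N$, the probability that some $t$ columns produce more than $2t$ repeats is at most
$$
\binom Nt2^{8t}(512t/N)^{2t}\le(3\cdot2^{26}\,t/N)^t\le4^{-t}.
$$
These bounds sum to less than one. So there is a graph in which every set of $t\le\beta N$ columns has at least $6t$ neighbors.

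Split each row into as few rows of degree at most $512$ as possible, and delete empty rows. This preserves expansion and leaves at most $N/32+1\le N/30$ rows. Let $H$ record the edge multiplicities. On $\{\pm1\}^N$, the vector $Hc$ takes at most $513^{N/30}\le2^{N/2}$ values. Taking $h$ to be a most frequent value proves the first two properties.

For the third, write $b=o+y$, where $o$ has odd integer entries and $|y_v|=\mathrm e(b_v)$. For $c\in\mathcal C$, the vector $Ho-h=H(o-c)$ has even entries. Thus every row $i$ satisfies
$$
\operatorname{dist}\big((Hy_T)_i,2\mathbb Z\big)\le|(Hb-h)_i|+|(Hy_{T^c})_i|.\tag{7}
$$
Order $T$ by decreasing $|y_v|$, list its edges in that order, and give each edge from $v$ the weight $|y_v|$. The left side of (7) is at least the weight of the first edge into row $i$ minus the weights of its repeats.

The first $t$ columns contribute at most $2t$ repeats, for every $t$. By summation by parts, the repeats have total weight at most $2\|y_T\|_1$. All edges together have weight $8\|y_T\|_1$. Summed over the neighbors of $T$, the left side of (7) is therefore at least $4\|y_T\|_1$.

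There are at most $8|T|$ such neighbors. Cauchy–Schwarz and $\|H\|_{\rm op}\le\sqrt{8\cdot512}=64$ finish the proof. ∎

We now distribute copies of the code bits among $k$ positions, as in distance amplification [23, 24]. Under the assumptions of part (b), set
$$
N_0=\lceil\beta q/16\rceil,\qquad N=N_0D,\qquad\nu=k/N_0.
$$
Then $1\le k/q\le\nu\le16k/(\beta q)$. Split $[N]$ into $D$ layers of $N_0$ bits each. Given maps $\sigma_j$ from $[k]$ to layer $j$, say that position $u$ *holds* the bits $\sigma_1(u),\dots,\sigma_D(u)$.

**Lemma A.5 (Copies).** *The maps can be chosen so that each bit has between $\nu/2$ and $2\nu$ holders, and any set of at least $q/2$ positions holds all but at most $\beta N$ bits.*

*Proof.* The case $N_0=1$ is immediate. Otherwise $N_0\le\beta t/4$, where $t=\lceil q/2\rceil$. For each layer, independently and uniformly partition $[k]$ into $N_0$ classes of sizes $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$.

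Fix a set of $t$ positions and a set $T$ of more than $\beta N$ bits, with $T_j$ its part in layer $j$. The probability that these positions hold no bit of $T$ is at most
$$
\prod_j\Big(1-\frac{|T_j|}{2N_0}\Big)^t\le\exp(-\beta tD/2).
$$
There are at most $\binom kt2^N\le(6k/q)^t\exp(\beta tD/4)$ pairs of sets. The assumption on $d$ gives $\beta D/4>2\log_2(2k/q)\ge\log(6k/q)$, so the union bound is below one. ∎

#### A.2.2 Proof of part (b)

**Construction of the candidates.** Index the features by pairs $(u,\ell)\in[k]\times\{\pm1\}^D$, and set any remaining features to zero. For $w\in\mathbb R^d$, define
$$
m_u=k\sum_\ell w_{u,\ell},\qquad z_{uj}=k\sum_\ell w_{u,\ell}\,\ell_j.
$$
For a bit $v$ in layer $j$, let $b_v$ be the average of $z_{uj}$ over its holders $u$. Abbreviate $b_{uj}=b_{\sigma_j(u)}$ and $c_{uj}=c_{\sigma_j(u)}$. Define the *violation* of $w$ by
$$
V=\sum_u(m_u-1)^2+\frac1D\sum_{u,j}(z_{uj}-b_{uj})^2+\frac1D\|Hb-h\|_2^2.
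$$
For $c\in\mathcal C$, let $w^c\in B_k$ put weight $1/k$ on each feature $(u,(c_{uj})_{j\le D})$. This vector has $m_u=1$, $z_{uj}=c_{uj}$, $b=c$ and $V=0$.

**Construction of the distributions.** Say that a row of $H$ *involves* the holders of the bits in its support. Each row involves between $\nu/2$ and $1024\nu$ positions, and each position is involved in at most $8D$ rows. A greedy coloring with $L=\lceil8192\nu D\rceil$ colors therefore ensures that rows of the same color involve disjoint sets of positions. Each color class has at most $2k/\nu$ rows.

Draw independently a uniform $j\in[D]$, a uniform color class $I$ (possibly empty), and families $\xi,\xi',\xi'',\xi'''$ of independent uniform signs. Fix $\tau,\delta\in(0,1]$ and $K=2^{19}$. Define $X$ and $\eta_c$ by the following identity of affine functions of $w$:
$$
\begin{aligned}
Kk\big(\langle w,X\rangle-\eta_c\big)={}&\sum_u\xi_u(m_u-1-\tau^2)+\sum_u\xi'_u(z_{uj}-b_{uj})\\
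&+\sqrt{L/D}\,\sum_{i\in I}\xi''_i(Hb-h)_i+\tau\sum_u\xi'''_u(z_{uj}-\delta c_{uj}).
\end{aligned}\tag{8}
$$
The vector $X$ does not depend on $c$.

To check boundedness, note that $\sqrt{L/D}\le91\sqrt\nu$. The coefficient of $kw_{u,\ell}$ in the four sums has magnitude at most $1$, $2$, $91\sqrt\nu\cdot1024/\nu$ and $1$. The third bound holds because $u$ is involved in at most one row of $I$. The constant terms have magnitude at most $2k$, $0$, $91\sqrt\nu\cdot512\cdot2k/\nu$ and $k$. Hence $\|X\|_\infty\le1$ and $|\eta_c|\le1/2$.

Given all these random variables, let $Y\in\{\pm1\}$ have mean $\eta_c$. Let $P_c$ be the law of $(X,Y)$, and let $P_0$ be the law obtained with $\delta=0$. By (6) and data processing,
$$
\mathrm{KL}(P_c\|P_0)\le\delta^2\tau^2/k.\tag{9}
$$
Square (8) and take expectations. The cross terms vanish. Subtracting the value at $w^c$ gives, under $P_c$,
$$
(Kk)^2\big(R(w)-R(w^c)\big)=V+\frac{\tau^2}D\sum_{u,j}F_{uj},\tag{10}
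$$
where $F_{uj}=z_{uj}^2-2m_u+1+2\delta(1-c_{uj}z_{uj})$.

**What a sparse vector can gain.** Fix $w$ with $\|w\|_0\le s$. Let $U_0,U_1,U_2$ be the sets of positions at which it has zero, one, and at least two nonzero entries. We claim that
$$
S:=\frac1D\sum_{u\in U_2}\sum_j\big(\mathrm e(z_{uj})+|m_u-1|\big)\le400\big(\sqrt{r\nu V}+\nu V\big).\tag{11}
$$
If $V>q/4$, then $k<4\nu V$, and so $S\le k+\sqrt{kV}\le6\nu V$.

Now suppose $V\le q/4$. Each empty position contributes at least $1$ to $V$, so $|U_0|\le V$. The budget gives $|U_2|\le r+|U_0|$. Consequently
$$
r':=|U_0|+|U_2|\le r+2V,\qquad|U_1|=k-r'\ge q/2.
$$
Let $T$ be the set of bits with no holder in $U_1$. Lemma A.5 gives $|T|\le\beta N$. Counting holders gives $|T|\le2r'D/\nu$.

If $v=\sigma_j(u)$ with $u\in U_1$, then $|z_{uj}|=|m_u|$, and hence $\mathrm e(b_v)\le|z_{uj}-b_{uj}|+|m_u-1|$. Choosing one such pair $(u,j)$ for each $v\notin T$ gives
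$$
\sum_{v\notin T}\mathrm e(b_v)^2\le2DV.
$$
Lemma A.4 then yields
$$
\sum_{v\in T}\mathrm e(b_v)\le92\sqrt{|T|DV}\le131\,D\sqrt{r'V/\nu}.
$$
Bound each summand of $S$ by $|z_{uj}-b_{uj}|+|m_u-1|+\mathrm e(b_{uj})$. There are at most $r'D$ summands, and each bit occurs at most $2\nu$ times. The contributions to $S$ are as follows.

- The first two terms contribute at most $\sqrt{2r'V}$, by Cauchy–Schwarz.
- The bits outside $T$ contribute at most $2\sqrt{r'\nu V}$, again by Cauchy–Schwarz.
- The bits in $T$ contribute at most $262\sqrt{r'\nu V}$.

Thus $S\le266\sqrt{(r+2V)\nu V}$, which proves (11).

**From excess risk to bit errors.** Let $E_{uj}=\mathbf 1\{\operatorname{sign}z_{uj}\ne c_{uj}\}$, with $\operatorname{sign}0=1$. In all cases,
$$
1-c_{uj}z_{uj}\ge E_{uj}-(|z_{uj}|-1)_+.
$$
For $u\notin U_2$ we have $|z_{uj}|=|m_u|$, and therefore
$$
F_{uj}\ge2\delta E_{uj}-2\delta|m_u-1|.
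$$
For $u\in U_2$, use $z^2-1-2\delta(|z|-1)_+\ge-2\,\mathrm e(z)$, which holds for all $z$ because $\delta\le1$. This gives
$$
F_{uj}\ge2\delta E_{uj}-2\,\mathrm e(z_{uj})-2|m_u-1|.
$$
Put $\mathrm{Err}=D^{-1}\sum_{u,j}E_{uj}$. Since $w^c\in B_k$, equations (10) and (11) imply
$$
(Kk)^2\mathcal E(w)\ge V+2\delta\tau^2\,\mathrm{Err}-2\delta\tau^2\sqrt{kV}-800\tau^2\big(\sqrt{r\nu V}+\nu V\big).
$$
Suppose $\tau^2\nu\le1/1600$. Applying $x\sqrt V\le V/4+x^2$ twice eliminates $V$:
$$
(Kk)^2\mathcal E(w)\ge2\delta\tau^2\,\mathrm{Err}-4\delta^2\tau^4k-800^2\tau^4r\nu.\tag{12}
$$

**Choice of parameters.** Set
$$
\kappa=k\sqrt{D/n},\qquad\theta=\min\{1,(k\kappa/r)^{1/3}\},\qquad\tau=10^{-4}\theta/\sqrt\nu,\qquad\delta=\kappa/\theta.
$$
Since $\kappa\le1$ and $r\le k$, we have $\theta\ge\kappa$, so $\delta\le1$. Also $\tau^2\nu\le10^{-8}$. By (9), $n\,\mathrm{KL}(P_c\|P_0)\le10^{-8}N$.

Let $c$ be uniform on $\mathcal C$, and let $w$ be the output of any $s$-sparse estimator. Estimate each bit $v$, in layer $j$, by $\operatorname{sign}z_{uj}$ for a uniformly random holder $u$. The expected number of errors is at most $(2D/\nu)\,\mathbb E\,\mathrm{Err}$. Lemma A.3 gives $\mathbb E\,\mathrm{Err}\ge\nu N/(40D)=k/40$.

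Both $\delta^2\tau^4k$ and $\tau^4r\nu$ are at most $10^{-8}\delta\tau^2k$. For the second, this uses $\theta^3r\le k\kappa$. Averaging (12), we obtain
$$
\mathbb E\,\mathcal E(w)\ge\frac{\delta\tau^2k}{40K^2k^2}=\frac{10^{-8}}{40K^2}\cdot\frac\theta\nu\sqrt{\frac Dn}.
$$
Finally, $1/\nu\ge\beta q/(16k)$ and $\theta\sqrt{D/n}=\min\{\sqrt{D/n},\,r^{-1/3}(kD/n)^{2/3}\}$. ∎

#### A.2.3 Proof of part (a)

Let $k'=\min\{k,\lceil\sqrt{n/D}\rceil\}$ and $\delta=\min\{1,k'\sqrt{D/(8n)}\}$. For $u\in[k']$ and $\ell\in\{\pm1\}^D$, set $X_{u,\ell}=\xi_u\ell_j$, with $j$ uniform on $[D]$ and independent signs $\xi_u$.

For $c\in\{\pm1\}^{k'\times D}$, let $Y\in\{\pm1\}$ have conditional mean $(\delta/k')\sum_u\xi_uc_{uj}$. This mean is the prediction of a member of $B_k$. With $z_{uj}=k'\sum_\ell w_{u,\ell}\ell_j$, it follows that
$$
\mathcal E(w)=\frac1{k'^2D}\sum_{u,j}(z_{uj}-\delta c_{uj})^2.
$$
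By (6), the divergence from the law with mean zero is at most $\delta^2/k'\le k'D/(8n)$. Lemma A.3 applies with $N=k'D$, and each wrong sign contributes at least $\delta^2$ to the sum. Thus
$$
\mathbb E\,\mathcal E(w)\ge\frac{\delta^2}{20k'}=\frac1{20}\min\Big\{\frac1{k'},\frac{k'D}{8n}\Big\}\ge c_0\min\Big\{1,\sqrt{\frac Dn},\frac{kD}n\Big\}.\qquad∎
$$

### A.3 Proof of Theorem 3.4

Both constructions use two laws $P_1,P_2$ with the same marginal of $X$ and with $Y\in\{\pm1\}$ of conditional mean $\eta$. More than $s$ coordinates are active, and the rest are zero.

For an $s$-query predictor $g$, let $M$ be the first active coordinate that it does not read on a fresh input $X$. Changing an unread coordinate does not change the computation. Thus $\mathbf 1\{M=i\}$ and $g(X)\mathbf 1\{M=i\}$ are functions of $X_{-i}$, the vector without coordinate $i$.

**The case $s=k$.** Let $X_1,\dots,X_{k+1}$ be independent signs. Set $\tau=1/(4k)$, $\delta=n^{-1/2}$ and $\eta=\tau\sum_ia_iX_i$. Under $P_J$, let $a_J=1-\delta$ and let all other $a_i$ equal $1$.

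The comparator that omits coordinate $J$ has squared distance $\tau^2(1-\delta)^2$ from $\eta$. The predictor $g$ has squared distance at least $\tau^2\mathbb Ea_M^2$. Its excess risk is therefore at least $\tau^2\delta\Pr(M\ne J)$.

By (6), $n\,\mathrm{KL}(P_1\|P_2)\le3n\tau^2\delta^2\le1/2$. By Pinsker's inequality, any test between the two laws errs with probability at least $1/4$ under one of them. Viewing $M$ as a test gives expected excess risk at least $\tau^2\delta/4$ for some $J$. This also covers the first assertion when $k=1$.

**The case $k\ge2$ and $s<2k$.** Use two independent blocks $I_1,I_2$ of $k$ features. Block $j$ is
$$
\frac1k\Big(U_1,\dots,U_{k-1},\ \rho z_j-\sum_{i<k}U_i\Big),
$$
where $z_j$ is a uniform sign and the $U_i$ are independent with density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Set
$$
\rho=\frac{n^{-1/6}}{13\sqrt k},\qquad\tau=\frac\rho{k^2},\qquad\delta=16\pi^2k\rho^2\le1,\qquad\eta=\tau(a_1z_1+a_2z_2).
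$$
Under $P_J$, let $a_J=1$ and let the other coefficient be $1-\delta$. The average of block $J$ equals $\tau z_J$. It is a comparator in $B_k$ with risk $1-\tau^2$.

For $i\in I_j$, put $\mu_i=\mathbb E[z_j\mid X_{-i}]$. If $i$ is the last coordinate of its block, then $\mu_i=0$. Otherwise $X_{-i}$ carries information on $z_j$ only through $\rho z_j-U_i$. With $f_\pm=f(\cdot\mp\rho)$,
$$
\mathbb E\mu_i^2=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4\rho^2\int\big((\sqrt f)'\big)^2=\pi^2\rho^2.
$$
For $i\in I_2$, the sign $z_1$ is a function of $X_{-i}$. Conditioning on $X_{-i}$ gives
$$
\begin{aligned}
\mathbb E\big[\mathbf 1_{M=i}(2g\eta-g^2)\big]&\le\tau^2\,\mathbb E\big[\mathbf 1_{M=i}(a_1z_1+a_2\mu_i)^2\big]\\
&\le\tau^2\,\mathbb E\big[\mathbf 1_{M=i}(a_1^2+2a_1a_2z_1z_2)\big]+\tau^2\pi^2\rho^2.
\end{aligned}
$$
The symmetric bound holds for $i\in I_1$. Sum over $i$, and use $\mathbb Ez_1z_2=0$ and $R(g)=1-\mathbb E[2g\eta-g^2]$. Under $P_J$, the excess risk of $g$ is then at least
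$$
\tau^2\big(\delta\Pr(M\in I_J)-2\pi^2k\rho^2\big)=\tau^2\delta\big(\Pr(M\in I_J)-1/8\big).
$$
Again $n\,\mathrm{KL}(P_1\|P_2)\le3n\tau^2\delta^2\le1/2$. Consider the test that names the block not containing $M$. It errs with probability at least $1/4$ for some $J$. For that $J$, the expected excess risk is at least $\tau^2\delta/8\ge c_0k^{-5}n^{-2/3}$. ∎

### A.4 Proof of Corollary 4.1

We combine Lemma A.1 with the device of drawing two experts from exponential weights, used by Saad and Blanchard [18].

Take a $1/n$-net of $B_k$ in $\ell_1$, of log-cardinality at most $\Lambda$. Fix $\varepsilon\in(0,1/2]$ and run exponential weights on the net with learning rate $\varepsilon/16$. Write $p_t$ for its distribution and $\ell_t$ for the loss in round $t$. Draw $v,w$ independently from $p_t$, thin $w$ to $w'\in B_r$, and play $(1-\varepsilon)v+\varepsilon w'\in B_s$.

Let $W_t$ be the variance of $\langle w,x_t\rangle$ under $p_t$. The expected loss in round $t$ is at most
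$$
\mathbb E_{p_t}\ell_t-2\varepsilon(1-\varepsilon)W_t+4\varepsilon^2\omega\le\mathbb E_{p_t}\ell_t-\varepsilon W_t+4\varepsilon^2\omega.
$$
The usual potential argument, with $e^x\le1+x+x^2$ for $x\le1$, gives for every net point $u$
$$
\sum_t\big(\mathbb E_{p_t}\ell_t-\ell_t(u)\big)\le\frac{16\Lambda}\varepsilon+\frac\varepsilon{16}\sum_t\operatorname{Var}_{p_t}(\ell_t).
$$
The loss is $4$-Lipschitz in the prediction, so $\operatorname{Var}_{p_t}(\ell_t)\le16W_t$. The expected regret is thus at most $16\Lambda/\varepsilon+4\varepsilon^2\omega n+4$. Take $\varepsilon=\min\{1/2,(\Lambda/(\omega n))^{1/3}\}$.

For the lower bound, run any learner on an i.i.d. sample and output its vector from a uniformly random round. The expected excess risk of this output is at most the worst-case expected regret divided by $n$. Theorem 3.4 gives the claim. ∎
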